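# Deep equivariant quantum circuits on nonnegatively weighted graphs have vanishing gradients or a subexponential classical simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant quantum circuit (EQC) of Skolik et al. encodes a weighted graph with one qubit per node and two parameters per layer. Its authors asked which graphs give a favorable scaling of gradients. We study this question for all connected graphs with nonnegative real weights, in the limit of deep circuits with random angles. We show that the output variance is superpolynomially small unless the graph is a path, a cycle, or consists almost entirely of interchangeable cells of bounded size. For equal node features, it follows that an inverse-polynomial variance implies a classical simulation in time $\exp(O(n^\varepsilon))$ for every $\varepsilon>0$. The weights need not be generic, bounded or rational. We also show that on every planar Euclidean traveling salesperson instance with distinct cities, the Q-values of the deep circuit have relative mean square $\exp(-\Omega(m^{1/3}))$ while $m$ cities remain unvisited.

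## I. Introduction

Unstructured variational circuits develop barren plateaus, on which gradients are too small to measure [3]. Geometric quantum machine learning tries to avoid this by building the symmetries of the data into the ansatz. For weighted graphs, Skolik, Cattelan, Yarkoni, Bäck and Dunjko [1] proposed the EQC and trained it as a heuristic for the traveling salesperson problem (TSP). With equal node features, it is the ansatz of the quantum approximate optimization algorithm (QAOA) for weighted MaxCut [2].

The authors of [1] discuss two cases in which gradients are known to be protected: the Ising chain, which is free-fermionic [4], and circuits that commute with all qubit permutations [5]. Neither covers a general weighted graph, and they leave open which graphs are trainable. Since then, the question has been answered for special families [6, 8] and for random graphs and weights [7]. These results do not constrain the remaining structured instances. Yet those are where one would look for a model that is both trainable and hard to simulate [9].

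In this work, we show that for deep circuits with nonnegative weights, free fermions and permutation symmetry are the only two mechanisms. We first determine the reachable states of the EQC. Apart from paths and cycles, they fill a linear space or a single quadric in it, so the variance is governed by the dimension of that space. Our main theorem then says that this dimension is polynomial only if the weighted graph has an enormous symmetry group of an explicit form. The difficulty lies in the real weights, which can occupy many scales and satisfy arbitrary additive relations.

The symmetry that we find also yields a classical simulation. Equivariance of the model therefore does not protect deep circuits on its own, and the instances that are protected admit no exponential quantum advantage.

## II. Results

### A. Equivariant quantum circuit

Let $G$ have node set $V$ with $|V|=n\ge2$, weights $w_{ij}\ge0$, and node features $\alpha_i>0$. Its edges are the pairs of nonzero weight, and $G$ is always assumed connected. Put

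$$B=\tfrac12\sum_i\alpha_iX_i,\qquad H=\sum_{i<j}w_{ij}Z_iZ_j .$$

At depth $p$, the EQC prepares

$$|\psi\rangle=e^{-i\beta_pB}e^{-i\gamma_pH}\cdots e^{-i\beta_1B}e^{-i\gamma_1H}|+\rangle ,$$

where $|\pm\rangle$ stands for $|\pm\rangle^{\otimes n}$.

**Definition 1 (Effective dimension).** Let $M$ be the smallest subspace that contains $|+\rangle$ and is invariant under $B$ and $H$. We write $D=\dim M$.

We draw the angles independently from a fixed law whose support contains an interval $[0,\eta]$ with $\eta>0$. As $p\to\infty$, the circuit converges in distribution to Haar measure on the closed group generated by its gates [13]. Let $v(G)$ be the largest limiting variance of $\langle\psi|O|\psi\rangle$ over observables with $\|O\|\le1$.

### B. Analysis of expressivity

**Theorem 1 (Reachable states).** *Suppose $G$ is neither a path nor a cycle.*

*(a) Unless $G$ is bipartite with two sides of even size, every unit vector of $M$ is prepared, up to phase, at some finite depth.*

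*(b) If $G$ is bipartite with even sides $A$ and $V\setminus A$, the prepared states are exactly the unit vectors $\psi\in M$ with $\psi^TX_AZ^{\otimes n}\psi=0$, where $X_A=\prod_{i\in A}X_i$.*

The proof is in the supplementary discussion.

### C. Trainability of ansatz

**Theorem 2 (Variance).** *For a path or a cycle, $v(G)\ge1/(64n^4)$. For every other graph,*

$$\frac1{4D^2}\le v(G)\le\frac2D .$$

*In the latter case, for $\|O\|\le1$, every partial derivative of $\langle O\rangle$ has mean square at most $8\max(\|B\|,\|H\|)^2/D+o(1)$ as $p\to\infty$.*

*Proof.* Let $O_M$ be the compression of $O$ to $M$, and let $W=\|H\|=\sum_{i<j} w_{ij}$. In case (a) of Theorem 1, the limiting state is uniform in $M$. The variance is therefore

$$\frac{\operatorname{tr}O_M^2-(\operatorname{tr}O_M)^2/D}{D(D+1)}\le\frac1D .$$

On $M$, the operator $H$ has the eigenvalue $W$ and, since $\langle+|H|+\rangle=0$, a nonpositive eigenvalue. Taking $O=H/W$ gives the lower bound.

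In case (b), the proof of Theorem 1 provides a basis of $M$ in which the gates are real. The limiting state is $(x+iy)/\sqrt2$ for a uniform real orthonormal pair $x,y$. Write $O_M=O_s+iO_a$ with $O_s$ and $O_a$ real. Then

$$\langle O\rangle=\tfrac12(x^TO_sx+y^TO_sy)-x^TO_ay .$$

The two terms are uncorrelated. Their variances are at most $2\|O_s\|_F^2/D^2$ and exactly $\|O_a\|_F^2/(D(D-1))$, respectively. Both bounds follow, since $O_s=0$ for $O=H/W$.

As a function of one angle, $f=\langle O\rangle$ has frequencies at most $\Lambda=2\max(\|B\|,\|H\|)$. Boas's formula [14] gives $f'(t)=\sum_kc_kf(t+t_k)$ with $\sum c_k=0$ and $\sum|c_k|=\Lambda$. Shifting one angle leaves the Haar limit unchanged, uniformly in the shift and the layer, because the part of the circuit on one side of that layer is long. The triangle inequality in $L^2$ gives the gradient bound.

For a path or a cycle, $\langle H\rangle$ is a matrix coefficient of a representation of dimension at most $4n^2$ (Fact 1 below). By Schur orthogonality, its squared deviation from the mean never exceeds $16n^4$ times its variance. The top eigenvalue of $(1-t)B+tH$ in the sector $X^{\otimes n}=1$ is simple for all $t\in[0,1]$. By the adiabatic theorem, $\langle H\rangle$ therefore approaches $W$. It also takes the value $0$, and the bound follows. ∎

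### D. Graphs of polynomial effective dimension

**Definition 2 (Cellular graph).** A weighted graph is *$(s,t)$-cellular* if all but at most $t$ nodes can be partitioned into ordered cells of at most $s$ nodes, of at most $t$ types, with the following property. Exchanging two cells of the same type position by position, and fixing all other nodes, preserves every weight.

Examples are a complete graph with equal weights, and many identical triangles sharing a node. In an $(s,t)$-cellular graph, the cell exchanges have at most

$$2^t(n+1)^{2^st}\tag{1}$$

orbits on subsets of $V$. For equal node features this bounds $D$, so bounded $s$ and $t$ give an inverse-polynomial variance. Our main result is a near converse.

**Theorem 3 (Structure).** *For all $C,\varepsilon>0$ there are $s$ and $n_0$ with the following property. Every connected graph with $n\ge n_0$ nodes, nonnegative real weights, positive node features and $D\le n^C$ is $(s,n^\varepsilon)$-cellular.*

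The constants do not depend on the weights. The proof is in the supplementary discussion.

**Corollary 1 (Vanishing variance or classical simulation).** *For all $C,\varepsilon>0$ there is a classical algorithm with the following guarantee. Its input is a connected graph with nonnegative rational weights, equal node features and $v(G)\ge n^{-C}$, together with any list of angles. It computes all edge correlators $\langle Z_iZ_j\rangle$ to $b$ bits, in time $\exp(O(n^\varepsilon))$ times a polynomial in $b$ and the input length.*

*Proof.* For paths and cycles, we propagate the observable in a Lie algebra of dimension $O(n^2)$, as in [16].

Otherwise $D\le2n^C$, so for large $n$ the graph is $(s,n^{\varepsilon/2})$-cellular. List all automorphisms that move at most $2s$ nodes, and let $\Gamma$ be the group they generate. By (1), it has $\exp(O(n^\varepsilon))$ orbits on subsets. Enumerate these by breadth-first search over single bit flips, comparing subsets with Babai's quasipolynomial string isomorphism algorithm [15].

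This gives the matrices of $B$ and $H$ on $\Gamma$-invariant vectors. The orbit sizes follow by double counting flips between orbits. Evolve the state in this space, and evaluate the $\Gamma$-average of $Z_iZ_j$. ∎

### E. Sparse graphs and neural combinatorial optimization

For two natural classes of graphs we obtain explicit rates.

**Theorem 4 (Stretched-exponential dimension).**

*(a) If every node has at most $\Delta$ neighbors, then $D\ge2^{\lfloor(n/(4\Delta^2))^{1/3}\rfloor}$.*

*(b) If the nodes are distinct points in the plane and $w_{ij}$ is a positive injective function of their distance, then $D\ge\exp(\Omega(n^{1/3}))$.*

The TSP algorithm of [1] sets $\alpha_i=0$ on visited cities and $\alpha_i=\pi$ on the others. From the current city $u$, it scores an unvisited city $l$ by $Q_l=w_{ul}\langle Z_uZ_l\rangle$. Our bounds extend to these vanishing node features.

**Corollary 2 (Q-values).** *Consider a symmetric TSP instance with positive weights and $m\ge4$ unvisited cities. Let $D$ be the effective dimension of the graph on those cities. Then $\lim_{p\to\infty}\mathbb E\,Q_l^2\le w_{ul}^2/D$. For planar Euclidean instances, this is at most $w_{ul}^2\exp(-\Omega(m^{1/3}))$.*

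Both statements are proved in the supplementary discussion.

## III. Discussion

Equivariance relates the circuits of different labelings of a graph. Our results show that the gradients of a deep EQC depend instead on the automorphisms of the individual instance. A little symmetry does not help. Cities on a square grid or a regular polygon already give a stretched-exponential plateau.

The results have three limitations. First, they concern the deep limit with random angles. We do not bound the depth at which it is reached, and shallow circuits can behave differently [18], so there is no conflict with the depth-one experiments of [1, 17]. Second, for general graphs we prove superpolynomial rather than exponential decay, and subexponential rather than polynomial simulation. Improving Theorem 3 from $n^\varepsilon$ to a power of $\log n$ would make the simulation quasipolynomial. Third, our proofs use nonnegative weights, and frustrated signs remain open.

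## IV. Methods

### A. Lie algebras and barren plateaus

The connection between dynamical Lie algebras and gradients was proposed in [4] and established in [11]. For the two-parameter QAOA, the algebras of unweighted paths, cycles and complete graphs are known [6, 8]. Kazi et al. [6] found hidden symmetries that obstruct a general classification. They conjectured a structure that would make QAOA, for most graphs, either prone to barren plateaus or classically simulable.

Our work is closest to that of Mao, Yuan, Allcock and Zhang [7]. They obtain exponential decay for almost all graphs and almost all weights, by showing that the two generators produce every individual gate generator. That conclusion fails whenever the graph has an automorphism. We obtain weaker rates, but for every instance.

Our proof of Theorem 1 uses Cao's observation [10] that commutators with an Ising Hamiltonian have nonnegative entries in a suitable Pauli basis. It also uses two published classifications. Let $\mathcal H_\pm$ be the eigenspaces of $X^{\otimes n}$. Let $\mathfrak f$ be the complex Lie algebra generated by the individual $X_i$ and the $Z_iZ_j$ on edges.

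**Fact 1** ([6], Theorem 1 and Tables II and III; see also [12]). For paths and cycles, $\dim\mathfrak f\le4n^2$. For other non-bipartite graphs, $\mathfrak f=\mathfrak{sl}(\mathcal H_+)\oplus\mathfrak{sl}(\mathcal H_-)$. For other bipartite graphs, $\mathfrak f$ acts on $\mathcal H_+$ as the full algebra $\mathfrak{sl}$ if $n$ is odd, $\mathfrak{sp}$ if both sides are odd, and $\mathfrak{so}$ if both are even. In the last case it contains every product of $Z$'s with an odd number of factors on each side.

**Fact 2** (Dynkin's list of orthogonal representations of index at most two [19]). An irreducible simple subalgebra of $\mathfrak{so}(D,\mathbb C)$ that contains an element of rank two and square zero is $\mathfrak{so}(D)$, or $\mathfrak g_2$ with $D=7$, or $\mathfrak{spin}(7)$ with $D=8$. The corresponding compact groups are transitive on orthonormal pairs in $\mathbb R^D$.

### B. Counting orderings

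A *pool* is a finite set $P$ with symmetric real weights $w$ and real potentials $h$. We set $w(x,x)=0$, and arguments that are sets denote sums. The *field* of $x$ in $T$ is

$$\phi_T(x)=w(x,T)-h(x).$$

The *word* of an ordering $x_1,\dots,x_k$ lists the fields $\phi_{\{x_1,\dots,x_{t-1}\}}(x_t)$. Let $\mathcal N(S,\omega)$ count the orderings of $S\subseteq P$ with word $\omega$, and let $r(P)$ be the rank of this matrix.

The rank is unchanged if we add a constant to $w$ or $h$, or rescale both. It cannot increase if we pass to a subset, or to new data whose words are functions of the old words.

**Lemma 1.** *Let $P\subset V$ with $|P|<n/2$, and put $h(x)=w(x,V)/2$. Then $r(P)\le D$.*

*Proof.* Label basis states by subsets of $V$. The projection of $|+\rangle$ onto the top eigenspace of $H$ is proportional to $|\emptyset\rangle+|V\rangle$, so this vector lies in $M$. Adding $x$ to $T$ changes the energy by $4\phi_T(x)$.

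Given a word $\omega$ of length $k\le|P|$, apply $B$ to this vector $k$ times, each time projecting onto the energy that $\omega$ prescribes. The result lies in $M$. Its entry at $S\subseteq P$ is zero if $|S|>k$, and is $\mathcal N(S,\omega)\prod_{x\in S}(\alpha_x/2)$ if $|S|=k$. Block triangularity gives the claim. ∎

Reading a word backwards describes removing nodes one at a time. Given a total order on $\mathbb R$, the *key* of $S$ is its lexicographically first removal word. We also define

$$F(A)=\sum_{\text{orderings of }A}\ \prod_{t\ge2}w(x_t,\{x_1,\dots,x_{t-1}\}).$$

This is a sum over spanning trees of $A$, each with a positive coefficient. For an integer partition $\lambda$, let $\Phi_\lambda(S)$ be the sum of $\prod_iF(A_i)$ over ordered partitions of $S$ with $|A_i|=\lambda_i$.

**Lemma 2.** *(a) $r(P)$ is at least the number of distinct keys.*

*(b) If each member of a family $\mathcal S$ has a word that is realized by at most $b$ members, then $r(P)\ge|\mathcal S|/b$.*

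*(c) Every $\Phi_\lambda$ lies in the column span of $\mathcal N$.*

*Proof.* For (a), choosing one set per key gives a triangular submatrix with nonzero diagonal. For (b), a basis chosen among the given columns must cover all rows in $\mathcal S$, and each column covers at most $b$.

For (c), the operators $(L_if)(S)=\sum_{x\in S}\phi_S(x)^if(S-x)$, $i=0,1$, preserve the column span. Put $(C_jf)(S)=\sum_{A\subseteq S,|A|=j}F(A)f(S\setminus A)$. Then $C_1=L_0$. Since $\phi_S(x)-\phi_{S\setminus A}(x)=w(x,A)$, we have $[L_1,C_j]=C_{j+1}$. Apply $\prod_iC_{\lambda_i}$ to the indicator of $\emptyset$. ∎

## Appendix: Supplementary discussion

### 1. Proof of Theorem 1 and Corollary 2

Let $\mathfrak g$ be the complex Lie algebra generated by $B$ and $H$. It is closed under adjoints. The projector onto $|+\rangle$ is a polynomial in $B$, so $M$ is irreducible.

**A positive element.** For $a,b\in\mathbb F_2^n$,

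$$[B-H,X^aZ^b]=\sum_{i:\,b_i=1}\alpha_iX^{a+e_i}Z^b+2\sum_{i<j:\,a_i\ne a_j}w_{ij}X^aZ^{b+e_i+e_j}.$$

Thus $\mathcal L=\operatorname{ad}(B-H)$ is the adjacency matrix of a graph with nonnegative weights on the strings $X^aZ^b$. Since $G$ is connected, all generators of $\mathfrak f$ lie in one component, and that component spans $\mathfrak f$.

By the Perron–Frobenius theorem, the top eigenvalue of $\mathcal L$ on $\mathfrak f$ is simple. Its eigenvector $R$ has positive coefficients on the whole component. It therefore overlaps $B$ and is a polynomial in $\mathcal L$ applied to $B$, so $R\in\mathfrak g$. Also $\langle+|R|0^n\rangle>0$. Hence $R^\dagger$, and with it $R$, is nonzero on $M$.

The restriction of $R$ to $\mathcal H_+$ spans the top eigenspace of $\mathcal L$ in $\mathfrak f|_{\mathcal H_+}$, so it is a highest root vector. By Fact 1 it has square zero, with rank one in case (a) and rank two in case (b).

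**Rank one.** The following argument is a form of a theorem of Kazhdan and Margulis [20]. Work on $M$, and normalize $R=|u\rangle\langle u'|$ with $u,u'$ orthonormal. Put $K=[R,R^\dagger]$.

The space $T=\mathfrak gu$ contains $u=Ku$ and $u'=R^\dagger u$. For $Y\in\mathfrak g$, it contains $Yu'=[Y,R^\dagger]u+R^\dagger Yu$. Modulo $T$ we have $Y'Yu\equiv[Y',[Y,R]]u'\equiv0$. So $T$ is invariant, and $T=M$.

Given $x\perp u,u'$, choose $Y\in\mathfrak g$ with $Yu=x$. Let $Y_-$ be its component with $[K,Y_-]=-Y_-$. Then $(Y_--Y_-^\dagger)u=x$. Also $(zR^\dagger-\bar zR)u=zu'$ for $z\in\mathbb C$.

The group generated by the gates has the anti-Hermitian part of $\mathfrak g$ as its Lie algebra. The orbit of $u$ is therefore open in the projective space of $M$. An open orbit of isometries is also closed, so the action is transitive. This proves (a).

**Rank two.** The antiunitary involution $Jx=X_AZ^{\otimes n}\bar x$ anticommutes with $B$ and $H$, and so commutes with the gates. The state $|-\rangle$ is the simple lowest eigenvector of $B$ and overlaps $|\emptyset\rangle+|V\rangle$, so it lies in $M$. The spaces $JM$ and $Z^{\otimes n}M$ are irreducible and contain $|-\rangle$, so both equal $M$.

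Hence the gates are real on $M$, and $\mathfrak g|_M$ is an irreducible subalgebra of $\mathfrak{so}(M)$, which makes it semisimple. Skew operators have even rank, so $R|_M$ has rank two.

The unit vectors described in (b) include $|+\rangle$. They are exactly the vectors $(x+iy)/\sqrt2$ with $x,y$ orthonormal and fixed by $J$. If $\mathfrak g|_M$ is simple, Fact 2 finishes the proof.

Otherwise $M$ is a tensor product, with one factor for each simple ideal. An element of square zero acts on only one factor, since the cross terms in its square cannot cancel. Rank two then forces $M=\mathbb C^2\otimes M'$. If $D=4$, the algebra is all of $\mathfrak{so}(4)$ and we are done.

If $D>4$, every element of rank two and square zero acts on $M'$ alone. This applies to $R$, to $R^T=R^\dagger$, and to their conjugates by $Z^{\otimes n}$. The average $R_0$ of these four operators consists of the terms of $R$ with $|a|$ and $a\cdot b$ even. For such terms,

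$$X^aZ^b|+\rangle=Z^b|+\rangle,\qquad X^aZ^b|-\rangle=Z^{b+\mathbf 1}|+\rangle .$$

By Fact 1, $R_0$ contains both $Z_iZ_j$ for an edge and the product of $Z$ over all other nodes. Therefore $\langle+|R_0^\dagger R_0|-\rangle>0$.

However, $|+\rangle$ and $|-\rangle$ are the simple extreme eigenvectors of $B=B_1\otimes I+I\otimes B_2$. They are product vectors with orthogonal first factors, so this inner product vanishes. The contradiction proves (b). ∎

**Proof of Corollary 2.** The $Z$-values $z$ of the visited qubits are conserved and uniformly distributed. Given $z$, the other qubits evolve under $B$ and $H_0+H_z$. Here $H_0$ contains their mutual couplings and $H_z$ is linear in the $Z_l$.

The global flip of the unvisited qubits is a mixer gate, up to phase, and it negates $H_z$. So the conditional Lie algebra contains $H_0$, and its effective space $M_z$ contains that of $H_0$.

A complete graph on $m\ge4$ nodes is neither bipartite nor a cycle. By Fact 1 and simplicity of the top eigenvalue, its element $R$ lies in one summand of $\mathfrak f$ and has rank one on the entire Hilbert space. The rank-one argument now shows that the limiting state is uniform in $M_z$.

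The flip preserves $M_z$ and negates $Z_l$, so the compression of $Z_l$ is traceless. Thus $\mathbb E\langle Z_l\rangle_z^2\le1/\dim M_z\le1/D$. Jensen's inequality applied to $Q_l=w_{ul}\mathbb E_z[z_u\langle Z_l\rangle_z]$ gives the bound, and Theorem 4(b) gives the planar case. ∎

### 2. Proof of Theorem 4

(a) Let $k=\lfloor(n/(4\Delta^2))^{1/3}\rfloor$. Greedily choose $k$ connected sets of size $k$, each time deleting the set and its neighbors. At most $2k^2\Delta$ nodes are deleted, leaving at most $2k^2\Delta^2$ components. One of these has at least $k$ nodes, so the choice is always possible.

For every partition $\mu$ with at most $k$ parts, each at most $k$, we obtain a set $S_\mu$ whose components have sizes $\mu$. Now $\Phi_\lambda(S_\mu)=0$ unless $\lambda$ refines $\mu$, and $\Phi_\mu(S_\mu)>0$. Lemmas 1 and 2(c) give $D\ge\binom{2k}k\ge2^k$.

(b) Let $k$ be the largest multiple of three with $k\le(n/4)^{1/3}$. Draw distinct nodes $x_1,\dots,x_k,y$ uniformly. Let $S=\{x_1,\dots,x_k\}$, and let $\omega$ be the word of this ordering. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

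The matrix with entries $\Pr(S,\omega)/\sqrt{\Pr(S)\Pr(\omega)}$ has operator norm one. The proof of Lemma 1 applies to all $k$-sets at once, so its rank is at most $D$. By Jensen's inequality, $\mathsf I(S;\omega)$ is at most the logarithm of its squared Frobenius norm. Hence

$$\log D\ge\mathsf I(S;\omega)\ge\mathsf H(\omega)-\log k! .$$

By the chain rule and exchangeability,

$$\mathsf H(\omega)\ge\sum_t\mathsf H(\omega_t\mid x_1,\dots,x_{t-1})\ge\sum_t\mathsf H\big(\phi_{\{x_1,\dots,x_{t-1}\}}(y)\mid x_1,\dots,x_k\big).$$

Three consecutive fields of $y$ determine its distances to two known points, and so determine $y$ up to two choices. Each group of three terms therefore contributes at least $\log(n/4)$. This gives $\log D\ge k\log k-\log k!=\Omega(k)$. ∎

### 3. Proof of Theorem 3

Throughout, $n$ is large in terms of the constants, and pools have at most $n$ nodes. A set is *uniform* if all its pairs have the same weight. The central step is Lemma 8, which finds a large uniform set in every pool of polynomial rank.

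An *array* is a family of disjoint ordered $s$-tuples, called *pieces*, such that the weight between position $i$ of one piece and position $j$ of another is a fixed number $a_{ij}$. A piece is *connected* if its pairs with $u_{ij}:=w_{ij}-a_{ij}\ne0$ form a connected graph.

**Lemma 3 (Few values).** *Suppose $r(P)\le n^C$.*

*(a) On a uniform set $I$, the potential takes $n^{o(1)}$ values. If it is constant on $I$, then for each $x\in P\setminus I$ the function $w(x,\cdot)$ takes $n^{o(1)}$ values on $I$.*

*(b) For fixed $s$, the pieces of an array fall into $n^{o(1)}$ classes with identical weights and potentials.*

*Proof.* In each case, suppose there are $L$ values, and choose one representative for each. By Lemma 2(b), we will get $\binom{L-1}K\le O_K(n^C)$ for every constant $K$, which implies $L=n^{o(1)}$.

For the potentials, take $K$ representatives. Any of their words determines the values.

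For $w(x,\cdot)$, discard the value that equals the common weight of $I$. Take $x$ followed by $K$ representatives. In any such set realizing the same word, the second letter forces $x$ to be first or second. In either case the word determines the values.

For (b), each position forms a uniform set, so by (a) we may assume that potentials depend only on position. Fix two positions and take the corresponding pairs from $K$ pieces. A word determines their $K$ weights once we specify which letters belong to which positions and pairs. There are $O_K(1)$ ways to do so. ∎

**Lemma 4 (Connected pieces).** *For all $C,c>0$ there is $s$ such that every array of at least $n^c$ connected pieces of size $s$ has rank greater than $n^C$.*

*Proof.* Suppose not. By Lemma 3, there are $k=\lfloor n^{c/2}\rfloor$ identical pieces. Fix $\ell$ with $(\ell-2)c/2>C$.

Every large connected graph contains a large induced path, star or clique [21]. By Ramsey's theorem, for $s$ large we can thus find $\ell$ ordered positions on which $u$ forms a tree with connected initial segments, or a clique of one sign. Let $P_j$ be the first $j$ of these positions. In both cases, $F(P_j)$ computed with the weights $u$ is nonzero.

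Let $\mu$ be a partition of $k$ with parts in $\{2,\dots,\ell\}$. Given set partitions $\pi_i$ of the $P_{\mu_i}$, form a set $S_{\mu,\pi}$ by taking each block from a different piece. Its weights are $a+u$ within blocks and $a$ between them. Using the Möbius function of the partition lattice, define

$$\Lambda_\mu(f)=\sum_\pi\Big(\prod_i\operatorname{M\ddot ob}(\pi_i,\hat1)\Big)f(S_{\mu,\pi}).$$

The function $\Phi_\lambda$ is a sum over forests with component sizes $\lambda$. Expand each edge weight into its $a$-part and its $u$-part. By Möbius inversion, $\Lambda_\mu$ keeps exactly the terms whose $u$-edges connect every $P_{\mu_i}$.

Hence $\Lambda_\mu(\Phi_\lambda)=0$ unless $\mu$ refines $\lambda$. For $\lambda=\mu$, all edges must be $u$-edges. The value is then a positive multiple of $\prod_iF(P_{\mu_i})$, computed with $u$, and is nonzero. There are $\Omega(k^{\ell-2})$ such partitions, so Lemma 2(c) gives rank greater than $n^C$. ∎

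**Lemma 5 (Few scales).** *If $r(P)\le n^C$, then for every real $w_0$ the nonzero numbers $|w(x,y)-w_0|$ lie in $O(\log^7n)$ dyadic intervals.*

*Proof.* The energy $E(S)=\frac12w(S,S)-h(S)$ is the sum of the letters of the key of $S$. So it takes at most $r=r(P)$ values.

Given $k$, put $b=3k^2+1$. Suppose there are pairs $e_1,\dots,e_k$ for which the positive numbers $\delta_j=|w(e_j)-w_0|$ decrease by factors exceeding $4(4b)^b$. On subsets of their endpoints, $E$ is a quadratic polynomial with fewer than $b$ coefficients.

By Dirichlet's theorem, there is an integer $1\le q_j\le(4b)^b$ such that multiplying by $q_j/\delta_j$ brings all these coefficients, and $w_0$, within $1/(4b)$ of integers. Let $E_j$ be the polynomial with the rounded coefficients. It is the nearest integer to $q_jE/\delta_j$, so it is a function of $E$. Its coefficients on $e_{j+1},\dots,e_k$ agree with each other and differ from its coefficient on $e_j$. Thus $E_1,\dots,E_{k-1}$ are linearly independent.

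Take an orthonormal basis $g_i$ of their span under the uniform measure, and put $\Theta=\sum_ig_i^2$. On each level set of $E$, some unit combination of the $g_i$ equals $\sqrt\Theta$. Hypercontractivity [22] gives $\|g\|_t\le t\|g\|_2$ for quadratic $g$ and $t\ge2$. Summing over level sets,

$$(k-1)^{t/2}\le\mathbb E\,\Theta^{t/2}\le r\,t^t .$$

Taking $t=2+\log r$ yields $k=O(\log^2n)$. The number of occupied dyadic intervals is therefore $O(kb\log b)=O(\log^7n)$. ∎

Consider now a pool with weights in $[-1,1]$. A *gap of width $g$* consists of disjoint sets $T,Y$ with $|T|\ge|Y|=g$ and a number $\theta$, such that $\phi_T\ge\theta+3g$ on $T$ and $\phi_T\le\theta-3g$ on $Y$. We also allow the same condition for $-\phi_T$.

**Lemma 6 (A gap multiplies the rank).** *If $P$ has such a gap, then $r(Y)\le r(P)/g$ for some choice of potentials on $Y$.*

*Proof.* Fix subsets $T_i\subseteq T$ of size $|T|-i$ for $0\le i<g$. In any set $T_i\cup S$ with $S\subseteq Y$, the nodes with field below $\theta$ are exactly those of $S$.

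Count the ways to remove $j$ nodes with prescribed fields below $\theta$. On sets of a fixed size, this count lies in the column span of $\mathcal N$. It vanishes if $|S|<j$. For $|S|=j$, these counts form the size-$j$ block of the matrix of $Y$ with potentials $h-w(\cdot,T_i)$. By block triangularity, $r(P)$ is at least the sum of these $g$ ranks of $Y$. ∎

The next proof uses quasirandomness in the sense of Chung, Graham and Wilson [23].

**Lemma 7 (Dense variation gives a gap).** *Fix $C,\kappa>0$ and put $\sigma=n^{-\kappa}$. Let $P$ have $N\ge\sigma^{-100}$ nodes, weights in $[-1,1]$, and rank at most $n^C$. Suppose the mean of $|w-a|$ over pairs is at least $\sigma$ for every constant $a$. Then $P$ has a gap of width $g=\lceil\sigma^{40}N\rceil$.*

*Proof.* Suppose there is no such gap, and put $\eta=\sigma^8$.

*Step 1: the potentials are negligible.* If the $g$ smallest and $g$ largest potentials were separated by more than $10g$, they would form a gap. Discard these $2g$ nodes and shift $h$ so that $|h|\le5g$. We keep the names $P$ and $N$.

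*Step 2: the weights are quasirandom.* Call $T$ *$\mu$-high* if $|T|\ge\eta^3N$ and $w(x,T)\ge\mu|T|$ for all $x\in T$. As there is no gap, all but $g$ nodes $y$ then satisfy $w(y,T)\ge\mu|T|-16g$. For bounded $\mu$ and every $Y\subseteq P$, it follows that

$$w(T,Y)\ge\mu|T||Y|-O(\eta|T|N).\tag{2}$$

Let $|A|\ge\eta^2N$ and $\mu_A=w(A,A)/|A|^2$. Choose $T\subseteq A$ to maximize $w(T,T)-(\mu_A-\eta/2)|T|^2$. The maximum is at least $\eta|A|^2/2$, so $|T|\ge\sqrt{\eta/6}\,|A|$. Comparing $T$ with each $T-x$ shows that $T$ is $(\mu_A-\eta)$-high.

Split $P$ into $O(1/\eta)$ classes, on each of which $w(x,P)/N$ is within $\eta$ of some number $\nu$. If $A$ lies in one class, (2) with $Y=P$ gives $\mu_A\le\nu+O(\eta)$. Negating $w$ and $h$ gives the reverse bound.

Thus every subset of the class is a disjoint union of $(\nu-O(\eta))$-high sets and fewer than $\eta^2N$ other nodes. Summing (2) and its negated version gives, for all $X,Y\subseteq P$,

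$$w(X,Y)=w(X,P)\,|Y|/N+O(\eta N^2).$$

Apply this also to the pair $(P,X)$. Then $u=w-\mu_P$ satisfies $u(X,Y)=O(\eta N^2)$ for all $X,Y$.

Write $u_x$ for the rows of $u$. For every function $f$ with $|f|\le2$, we get $\sum_x|\langle u_x,f\rangle|=O(\sigma^8N^2)$. So all but $O(\sigma^4N)$ nodes $x$ are *typical for $f$*, meaning that $|\langle u_x,f\rangle|\le\sigma^4N$.

*Step 3: there are too many keys.* By hypothesis, at least $\sigma N/8$ rows have $\|u_x\|_1\ge\sigma N/4$, and hence $\|u_x\|_2^2\ge\sigma^2N/16$. Fix $K>C/\kappa$. Among these rows choose $x_1,\dots,x_K$, each typical for the constant $1$ and for the previously chosen rows.

For $\theta\in[1/(4K),1/(2K)]^K$, include each node $y$ independently with probability $\frac12(1+\sum_j\theta_ju_{x_j}(y))$. Delete the nodes that are atypical for $1$ or for some $u_{x_j}$, and then add $x_1,\dots,x_K$. By Hoeffding's inequality, some outcome $S$ satisfies

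$$\phi_S(x_j)=\mu_P|S|+\tfrac12\theta_j\|u_{x_j}\|_2^2+O_K(\sigma^4N),$$

while all its other nodes have field $\mu_P|S|+O_K(\sigma^4N)$.

Order the reals decreasingly. The key of $S$ then begins by removing the $x_j$. If $\theta$ ranges over a grid of spacing $\sigma$, the key determines $\theta$ up to $K!$ choices. Lemma 2(a) gives $r(P)=\Omega_K(\sigma^{-K})>n^C$, a contradiction. ∎

**Lemma 8 (Large uniform sets).** *Fix $C,c,\zeta>0$. Every pool with $|P|\ge n^c$ and $r(P)\le n^C$ contains a uniform set of size at least $|P|n^{-\zeta}$.*

*Proof.* Choose $0<\kappa\le c/400$ with $41\kappa(2C/c+2)\le\min(\zeta,c/2)$, and put $\sigma=n^{-\kappa}$. Consider a pool with $N\ge n^{c/2}$ nodes and rank at most $n^C$. We claim that one of the following holds:

- it has a uniform subset of size at least $\sigma N$;
- after shifting and rescaling, it has a subset with a gap of width at least $\sigma^{41}N$.

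The claim suffices. In the second case, Lemma 6 passes to a pool of size at least $\sigma^{41}N$ and divides the rank by that size. The choice of $\kappa$ keeps the sizes above $n^{c/2}$, so this happens at most $2C/c$ times.

To prove the claim, take $s$ from Lemma 4 with exponent $\kappa/5$. Let $w_0$ be a median weight. By Lemma 5, the nonzero values of $|w-w_0|$ lie in $L=O(\log^7n)$ dyadic intervals $(\rho/2,\rho]$.

Process these intervals in decreasing order. At each, choose a maximal family of disjoint $s$-sets that are connected by pairs with $|w-w_0|>\rho/2$. If the family covers fewer than $N/(10L)$ nodes, delete it and continue. If every interval is passed, at least $0.9N$ nodes remain, and the graph $\{w\ne w_0\}$ on them has components of size below $s$. One node from each component gives the uniform set.

Otherwise we stop at some $\rho$. The remaining set $P'$ has at least $0.9N$ nodes and contains at least $N/(10sL)$ disjoint connected $s$-sets. The graph $\{|w-w_0|>\rho\}$ on $P'$ has components of size below $s$. Shift and rescale so that $w_0=0$ and $\rho=1$. Let $\tau$ be the mean of $|w|$ over pairs in different components.

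*Case $\tau\ge6\sigma$.* Independently select at most one node from each component, each node with probability $1/s$. By Chebyshev's inequality, some outcome $U$ has size at least $N/(2s)$ and mean $|w|$ at least $5\sigma$. We may also require that at least a quarter of its pairs have $w\ge0$, and at least a quarter have $w\le0$.

The weights in $U$ lie in $[-1,1]$. For every $a$, the mean of $|w-a|$ is at least $\max(|a|/4,\,5\sigma-|a|)\ge\sigma$. Lemma 7 gives the gap.

*Case $\tau<6\sigma$.* Only $O(\sqrt\sigma N^2)$ pairs in $P'$ have $|w|>\sqrt\sigma$. By Turán's theorem, we can choose $\lceil\sigma^{-1/4}\rceil$ of the $s$-sets so that all weights between different sets are at most $\sqrt\sigma$ in absolute value.

For each chosen set, Dirichlet's theorem gives an integer $1\le q\le(10s)^{s^2}$ such that $2q$ times each internal weight and potential is within $1/(10s)$ of an integer. Keep a constant fraction of the sets with the same $q$. Multiply all data by $2q$ and round.

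The weights between sets become zero, and each set remains connected by nonzero weights. Rounding changes each field by at most $1/10+o(1)$, so the new words are functions of the old ones. We obtain an array of at least $n^{\kappa/5}$ connected pieces with rank at most $n^C$, contradicting Lemma 4. ∎

We now return to $G$, with $D\le n^C$ and the potentials of Lemma 1.

**Lemma 9 (Uniformity from outside).** *Fix $0<c<1$ and $0<\zeta<c/4$. Every $P\subseteq V$ with $|P|\ge n^c$ contains a uniform set $U$ of size at least $|P|n^{-\zeta}$ with the following property. Each node of $G$ has one common weight to all but at most $e=n^{c/2}$ nodes of $U$.*

*Proof.* Apply Lemma 8 to a quarter of $P$, and then Lemma 3. This gives a uniform set $U_0$ of size at least $|P|n^{-\zeta/2}$ with constant potential.

If $U_{j-1}$ fails the conclusion, take a node $x_j\notin U_0$ that witnesses this. Let $U_j$ be the largest level set of $w(x_j,\cdot)$ in $U_{j-1}$, and let $A_j$ be the second largest. By Lemma 3, $|U_j|\ge|U_{j-1}|n^{-o(1)}$ and $|A_j|\ge en^{-o(1)}$. It suffices to show that this cannot continue for a constant number $K>3C/c$ of steps.

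Suppose it does. Shrink each $A_j$ so that each of $x_1,\dots,x_K$ has constant weight to it, retaining at least $b=\lfloor n^{c/3}\rfloor$ nodes. For $m\in\{1,\dots,b\}^K$, let $S_m$ contain all the $x_j$, exactly $m_j$ nodes of each $A_j$, and $Kb-\sum_j m_j$ nodes of $U_K$.

As the $x_j$ are removed from $S_m$, the fields of the other nodes stay in a set $\mathcal J$ of size $O_K(1)$ that does not depend on $m$. The field of $x_j$ is a linear form in $m_1,\dots,m_j$, with nonzero coefficient on $m_j$, plus one of $O_K(1)$ constants. For all but $O_K(b^{K-1})$ vectors $m$, these fields avoid $\mathcal J$.

Order the reals so that $\mathcal J$ comes last. For those $m$, the key of $S_m$ begins by removing the $x_j$, and it determines $m$ up to $O_K(1)$ choices. Hence $D=\Omega_K(b^K)>n^C$, a contradiction. ∎

**Completion of the proof.** We may assume $\varepsilon<1$. Put $c=\varepsilon/5$, take $s$ from Lemma 4, and put $\zeta=c/(20s)$. Apply Lemma 9 repeatedly until fewer than $n^c$ nodes remain. This produces disjoint uniform sets $U_1,\dots,U_q$, with $q\le n^{2\zeta}$ and $|U_i|>6e$. Every node has a *usual* weight to each $U_i$, with at most $e$ exceptions.

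First we make the usual weights consistent. Let $i\ne j$. Some $x\in U_i$ is an exception for at most half the nodes of $U_j$. Let $a_{ij}$ be its usual weight to $U_j$. Then more than $2e$ nodes of $U_j$ have usual weight $a_{ij}$ to $U_i$.

Any subsets of $U_i$ and $U_j$ of size greater than $2e$ contain a pair that is exceptional for neither endpoint. So all but $2e$ nodes of $U_i$, and then all but $2e$ nodes of $U_j$, have usual weight $a_{ij}$ to the other set. Let $a_{ii}$ be the weight inside $U_i$.

Let $X$ consist of the leftover nodes and all nodes with a deviating usual weight. Then $|X|\le n^c+2eq^2\le2n^c$. On $V\setminus X$, join $x\in U_i$ to $y\in U_j$ when $w(x,y)\ne a_{ij}$. This auxiliary graph has maximum degree at most $qe\le n^c$.

Its components of size at least $s$ cover fewer than $n^{4c}$ nodes. Otherwise, repeatedly choose a connected $s$-set and delete it with its neighbors. Each step removes $O_s(n^{2c})$ nodes from the large components, so we find $\Omega_s(n^{2c})$ mutually nonadjacent sets. Since $q^s\le n^{c/10}$, some $\lceil n^c\rceil$ of them meet the same sequence of parts. They form an array of connected pieces, contradicting Lemmas 1 and 4.

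Set aside $X$, the large components, and every component that contains an exception of a node of $X$. Together these have at most

$$2n^c+n^{4c}+s|X|qe\le n^\varepsilon$$

nodes. The remaining components are the cells.

Order each cell arbitrarily. Cells with the same sequence of parts form an array. By Lemma 3(b), applied to any $\sqrt n$ or fewer of them, they have only $n^{o(1)}$ patterns of internal weights. So there are at most $sq^sn^{o(1)}\le n^\varepsilon$ types.

The weight from a node in a cell to a given node outside that cell depends only on the part containing the first node. Exchanging two cells of the same type therefore preserves all weights, and $G$ is $(s,n^\varepsilon)$-cellular. ∎

## References

[1] A. Skolik, M. Cattelan, S. Yarkoni, T. Bäck and V. Dunjko, Equivariant quantum circuits for learning on weighted graphs, npj Quantum Inf. 9, 47 (2023).

[2] E. Farhi, J. Goldstone and S. Gutmann, A quantum approximate optimization algorithm, arXiv:1411.402\8.

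[3] J. R. McClean et al., Barren plateaus in quantum neural network training landscapes, Nat. Commun. 9, 4812 (2018).

[4] M. Larocca et al., Diagnosing barren plateaus with tools from quantum optimal control, Quantum 6, 824 (2022).

[5] L. Schatzki et al., Theoretical guarantees for permutation-equivariant quantum neural networks, npj Quantum Inf. 10, 12 (2024).

[6] S. Kazi, M. Larocca, M.Arinati, P. J. Coles, M. Cerezo and R. Zeier, Analyzing the quantum approximate optimization algorithm: ansätze, symmetries, and Lie algebras, arXiv:2410.05187.

[7] R. Mao, P. Yuan, J. Allcock and S. Zhang, QAOA-MaxCut has barren plateaus for almost all graphs, arXiv:2512.24577.

[8] J. Allcock, M. Santha, P. Yuan and S. Zhang, arXiv:2407.12587; J. Allcock, P. Yuan and S. Zhang, arXiv:2607.00945.

[9] M. Cerezo et al., Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.

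[10] X. Cao, A statistical mechanism for operator growth, arXiv:2012.06544.

[11] M. Ragone et al., Nat. Commun. 15, 7172 (2024); E. Fontana et al., Nat. Commun. 15, 7171 (2024).

[12] E. Kökcü, R. Wiersema, A. F. Kemper and B. N. Bakalov, arXiv:2409.19797.

[13] Y. Kawada and K. Itô, On the probability distribution on a compact group I, Proc. Phys.-Math. Soc. Japan 22, 977 (1940).

[14] R. P. Boas, *Entire Functions* (Academic Press, 1954), Chapter 11.

[15] L. Babai, Graph isomorphism in quasipolynomial time, arXiv:1512.03547.

[16] M. L. Goh et al., Lie-algebraic classical simulations for quantum computing, arXiv:2308.01432.

[17] J. Teo, X. W. Lee and H. C. Lau, Understanding the nature of depth-1 equivariant quantum circuit, arXiv:2511.10756.

[18] H. Copp, C. Li, A. Margeta-Cacace and A. Qiao, Dynamical Lie algebras cannot describe shallow QAOA, arXiv:2608.04252.

[19] E. B. Dynkin, Semisimple subalgebras of semisimple Lie algebras, Mat. Sbornik 30, 349 (1952).

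[20] N. M. Katz, *Exponential Sums and Differential Equations* (Princeton University Press, 1990), Chapter 1.

[21] R. Diestel, *Graph Theory* (Springer), Section 9.4.

[22] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.

[23] F. R. K. Chung, R. L. Graham and R. M. Wilson, Quasi-random graphs, Combinatorica 9, 345 (1989).
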